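# Feasibility of Safe Minimax Adaptive Control of Positive Systems Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether an algorithm can determine if the minimax adaptive control game for positive linear systems with nonnegative disturbances has finite value. For a known model, linear programming settles the question. We show that with two candidate models, rational data and deterministic policies, it is undecidable in two senses. First, for one fixed pair of single-input models with a common input bound, no algorithm decides whether a given disturbance penalty is feasible. Second, when the safe input set grows as models are eliminated, no algorithm decides whether any feasible penalty exists. This holds for multi-input pairs of fixed dimension with a known input matrix, and the optimal gain, when finite, has no computable bound in terms of the data. If the input bound is frozen, the second question reduces to one linear program per model. The results concern exact decisions on specially constructed instances.

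## 1 Introduction

A controller acting on a plant with unknown dynamics has to regulate and learn with the same input. This is the dual control problem [1]. Dynamic programming over an information state describes its optimal policies, but does not by itself provide a test of whether a specification can be met.

Minimax adaptive control poses the problem as a game in which an adversary selects the model and the disturbances [2], [3]. Without input constraints, switching among model-based controllers achieves a finite gain [4], although the best gain can grow exponentially with the dimension [5]. Exact solutions have recently been found for special model classes [6], [7].

Positive systems appear especially tractable, since their model-based problems with linear costs reduce to linear programming [8], [9]. Bencherki, Ohlin and Meijer [10] formulate the adaptive game with nonnegative disturbances. An observation then eliminates every model that predicts too large a state. Inputs must preserve positivity for all remaining models, so the safe input set grows as learning proceeds. They characterize finite value through boundedness of value iteration, and give a sufficient condition for finite model sets. We ask whether an exact test exists. In particular, can one tell whether the safe input set can be made to grow enough?

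Known undecidability results in control concern arbitrary switching [11], partially observed states [12], the stability of a given predictive controller [13], and robust Markov decision processes with continuous parameters [14]. Saligrama [15] studies how safety limits the information available for adaptation. Here the state is measured, the input constraints are convex, and the only unknown parameter is one constant bit. To our knowledge, the decidability of this game has not been studied.

The adversary can add any nonnegative vector to the state, which obstructs the usual method of storing a computation there. Indeed, for real linear-constraint loops, termination from all initial states is decidable [16]. We store the computation in a costate instead. It runs backward in time from the moment at which a model is eliminated.

**Contributions.** We obtain the following results.

- *(C1)* For a class of mirror-image model pairs, we show that finite value is equivalent to the existence of an infinite bounded sequence satisfying linear inequalities; see Theorem 1.
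- *(C2)* We give one fixed single-input pair whose set of feasible penalties is undecidable; see Theorem 2.
- *(C3)* With consistency-dependent input sets, we construct multi-input pairs whose optimal gain is exponential in the running time of a given computation. Existence of a finite gain is therefore undecidable; see Theorem 3.
- *(C4)* We trace (C3) to the growth of the input set. For finite model sets with a frozen bound, a standard switching argument makes the same question decidable in polynomial time; see Proposition 1.

**Organization.** Section 2 states the two decision problems, and Section 3 introduces the costate recursion used for both. Sections 4 and 5 contain the main results. Section 6 gives an example and Section 7 concludes. The proofs are collected in the appendix.

**Notation.** Inequalities, absolute values and minima of vectors and matrices are entrywise. We write $\|\cdot\|$ for the $\ell_1$ norm and its induced matrix norm, $\mathbf 1$ for the all-ones vector, and $\mathbb I\{\cdot\}$ for an indicator. Superscripts on $w$ and $\gamma$ refer to blocks of the state.

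## 2 Problem formulation

### 2.1 Positive system class

Following [10], consider

$$x_{t+1}=A_\theta x_t+B_\theta u_t+w_t,\qquad x_0\in\mathbb R^n_+,\quad u_t\in\mathbb R^m,\quad w_t\ge0, \tag{2.1}$$

where $\theta$ is a fixed unknown element of a compact set $\Theta$. The stage cost is $\mathbf 1^\top x$ throughout. For this cost, Assumption 3 of [10] reads as follows.

**Assumption 1.** Each model has a bound $E_\theta\ge0$ such that $A_\theta\ge|B_\theta|E_\theta$ and

$$p=\mathbf 1+A_\theta^\top p-E_\theta^\top|B_\theta^\top p| \tag{2.2}$$

has a solution $p_\theta\ge0$.

When $A_\theta\ge|B_\theta|E_\theta$, the right side of (2.2) is monotone in $p$. It is the minimum of $\mathbf 1+(A_\theta+B_\theta K)^\top p$ over $|K|\le E_\theta$, and all these matrices are nonnegative. If one such $K$ is stabilizing, the iteration started at zero is nondecreasing and bounded, so a solution exists.

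The consistency set is

$$\mathcal C_t=\{\theta\in\Theta:\ x_{\tau+1}\ge A_\theta x_\tau+B_\theta u_\tau\ \text{ for all }\tau<t\}.$$

With $E(\mathcal C)=\min_{\theta\in\mathcal C}E_\theta$, define the nested input sets

$$\begin{aligned}
\mathcal U_{\rm fix}(x)&=\{u:|u|\le E(\Theta)x\},\\
\mathcal U_{\rm box}(x,\mathcal C)&=\{u:|u|\le E(\mathcal C)x\},\\
\mathcal U_{\max}(x,\mathcal C)&=\{u:A_\theta x+B_\theta u\ge0\ \text{ for all }\theta\in\mathcal C\}.
\end{aligned}$$

The controllers of [10] use $\mathcal U_{\rm box}$, while $\mathcal U_{\max}$ is the largest set their formulation allows. A policy is admissible if it is deterministic and causal, and its input lies in the chosen set at $(x_t,\mathcal C_t)$.

### 2.2 Two decision problems

For a penalty $\gamma\in\mathbb R^n_+$ and an admissible policy $\mu$, let

$$J_\mu(x_0)=\sup_{\theta\in\Theta,\ w\ge0,\ T\ge0}\ \sum_{t=0}^T(\mathbf 1^\top x_t-\gamma^\top w_t),\qquad J_\star(x_0)=\inf_\mu J_\mu(x_0).$$

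The set of feasible penalties and the optimal gain are

$$\Gamma=\{\gamma:J_\star(x_0)<\infty\text{ for all }x_0\ge0\},\qquad \gamma_\star=\inf\{a\ge0:a\mathbf 1\in\Gamma\}.$$

The data in both problems below are finitely many rational triples $(A_\theta,B_\theta,E_\theta)$ satisfying Assumption 1.

**Problem 1.** Given a rational $\gamma$, decide whether $\gamma\in\Gamma$.

**Problem 2.** Decide whether $\gamma_\star<\infty$.

For a single model with $\mathcal U_{\rm box}$, the feasible penalties are those with $\gamma\ge p_\theta$, and $p_\theta$ is found by linear programming [8]–[10].

## 3 A universal costate recursion

A *Collatz map* is a map $g$ of the positive integers into themselves of the form

$$g(N)=(a_iN+b_i)/q\qquad\text{when }N\equiv i\pmod q,$$

with integers $q\ge2$, $a_i\ge1$ and $b_i\ge0$. If $j_\star\ge0$ is the first index with $g^{j_\star}(N)=1$, put

$$T_N=\sum_{j<j_\star}\bigl(g^j(N)+1\bigr).$$

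If the orbit never reaches 1, put $T_N=\infty$.

By Conway [17], there is a Collatz map for which $\{N:T_N<\infty\}$ is undecidable. We call such a map *universal*. To obtain one, take a two-counter machine with an undecidable halting problem [18], and let it clear its counters before halting. Encode a configuration as $2^{k_1}3^{k_2}r$, where $r$ is a distinct prime above 3 for each instruction and $r=1$ after halting. Let $q$ be six times the product of these primes. The residue modulo $q$ determines the instruction and the zero tests, and hence the multiplier $a_i/q$. On the remaining residues take $g(N)=N$.

The following tool embeds $g$ in the homogeneous part of (2.2).

**Lemma 1.** *Let $g$ be a Collatz map and $D=8q+4$. One can compute rational matrices $\hat A\in\mathbb R^{D\times D}$, $\hat B\in\mathbb R^{D\times11q}$ and $\hat E\in\mathbb R_+^{11q\times D}$, a rational probability vector $\nu$, and rational numbers $\kappa>1$ and $\delta\in(0,1)$ with*

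$$\hat A\ge|\hat B|\hat E,\qquad \mathbf 1^\top\hat A=\kappa\mathbf 1^\top,\qquad \mathbf 1^\top\hat B=0,\qquad |\hat B|^\top\mathbf 1\le\mathbf 1, \tag{3.1}$$

*and with the following property. From $N$ one can compute a rational vector $c_0=c_0(N)$ whose iterates*

$$c_{k+1}=F(c_k):=\hat A^\top c_k-\hat E^\top|\hat B^\top c_k|$$

*satisfy:*

1. *$|c_k|\le\mathbf 1$ for all $k$;*
2. *$\nu^\top c_k\ge0$ for all $k<T_N$;*
3. *$\nu^\top c_{T_N}=-\delta$ if $T_N<\infty$.*

*Proof.* See Appendix A.1. ∎

**Remark 1.** We make the recursion monotone by adding a common offset to all coordinates. Balaji et al. [19] use this device, which they adapt from Allender et al., to prove that finite-horizon value iteration is EXPTIME-complete. Since $\nu\ge0$, the offset does not cancel in $\nu^\top c_k$, so we must control it for all time. Our construction predicts when each decrease of the offset will occur and compensates for it exactly in advance. Decidable cases of a related reachability problem appear in [20].

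## 4 Feasibility of a prescribed disturbance penalty

Let $P,Q\in\mathbb R^{n_1\times n_2}$ and $h\in\mathbb R^{n_1}$. Choose $\Lambda>0$ with $|h|\le\Lambda\mathbf 1$ and $|Q|\mathbf 1\le\Lambda\mathbf 1$, and put $S=|P|^\top+|Q|^\top$.

The state is $x=(\alpha,\beta,\omega^+,\omega^-,y)$, with block sizes $n_1,n_1,n_2,n_2,1$, and the input is scalar. For $\theta\in\{-1,1\}$, let

$$\begin{aligned}
\alpha_{t+1}&=w^\alpha_t,\\
\beta_{t+1}&=\alpha_t+w^\beta_t,\\
\omega^\pm_{t+1}&=S(\alpha_t+\beta_t)\pm\tfrac\theta2\phi_t+w^\pm_t,\qquad \phi_t:=P^\top\alpha_t+Q^\top\beta_t,\\
y_{t+1}&=\Lambda\mathbf 1^\top\beta_t+\theta u_t+w^y_t.
\end{aligned} \tag{4.1}$$

Both models have the bound $Ex=\Lambda\mathbf 1^\top\beta$. One is obtained from the other by reversing the input and exchanging $\omega^+$ with $\omega^-$. Both satisfy $A_\theta^3=0$ and Assumption 1, with the same vector

$$p=(2\bar p,\ \bar p,\ \mathbf 1,\ \mathbf 1,\ 1),\qquad \bar p=\mathbf 1+2S^\top\mathbf 1.$$

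Consider the penalty

$$\gamma(h)=p+\bar\gamma,\qquad \bar\gamma=(\Lambda\mathbf 1+h,\ 2\Lambda\mathbf 1,\ \mathbf 1,\ \mathbf 1,\ 0).$$

Let $\bar\mu$ be the policy that applies $u_t=0$ while both models are consistent, and $u_t=-\theta Ex_t$ once $\mathcal C_t=\{\theta\}$. It belongs to the class of certainty-equivalence controllers in [10, Section 5].

**Theorem 1.** *For the pair (4.1), the penalty $\gamma(h)$ and any of the three input sets, the following are equivalent.*

- *(i) $\gamma(h)\in\Gamma$.*
- *(ii) There is an infinite sequence $\pi_0=0,\pi_1,\pi_2,\ldots$ in $[-1,1]^{n_2}$ such that*
$$P\pi_k+Q\pi_{k-1}\le h\qquad\text{for all }k\ge1. \tag{4.2}$$
- *(iii) $J_{\bar\mu}(x_0)\le\gamma(h)^\top x_0$ for all $x_0\ge0$.*
- *(iv) With $\mathcal U_{\rm fix}$, the value is finite for all $x_0\ge0$ even if the adversary may use any $w_t\ge-(A_\theta x_t+B_\theta u_t)$ at the penalty $\gamma(h)^\top|w_t|$.*

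*Proof.* See Appendix A.2. ∎

To conceal the model at time $t$, the adversary must pay $\|\phi_t\|$ in excess of the model-based price. The sequence $\pi_k$ is dual to these payments, and $k$ counts backward from the last time at which both models are consistent.

**Theorem 2.** *There is a fixed rational pair of the form (4.1) for which Problem 1 is undecidable, with $\gamma$ as the only varying datum. This holds for each of the three input sets.*

*Proof.* See Appendix A.3. ∎

**Remark 2.** The two theorems have three further consequences.

- *(i)* It is undecidable whether the one fixed controller $\bar\mu$ has finite cost for a given $\gamma$.
- *(ii)* By Theorem 1(iv), Problem 1 is also undecidable for the positivity-preserving disturbances discussed in [10, Section 6].
- *(iii)* In the reduction, feasible penalties correspond to nonhalting computations, which cannot be effectively enumerated. Every effective hierarchy of sound, checkable certificates therefore misses some feasible rational $\gamma$ at all of its levels. This includes any such refinement of [10, Theorem 2].

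## 5 Existence of a finite gain

Problem 2 leaves the designer free to increase the penalty. With a frozen input bound, this freedom makes the question easy.

**Proposition 1.** *For finite $\Theta$ and the input set $\mathcal U_{\rm fix}$, we have $\gamma_\star<\infty$ if and only if, for each $\theta$, the linear inequalities*

$$\bar x\ge0,\qquad|\bar u|\le E(\Theta)\bar x,\qquad A_\theta\bar x+B_\theta\bar u+\mathbf 1\le\bar x \tag{5.1}$$

*have a solution. Problem 2 is then decidable in polynomial time.*

*Proof.* See Appendix A.4. The sufficiency part is a switching argument of the kind used in [4]. ∎

When the input set depends on $\mathcal C_t$, a false model may block an input that the true model needs.

**Example 1.** Let $y_{t+1}=\frac{1+3\theta}2y_t+u_t+w_t$ with $\theta\in\{0,1\}$. If $\theta=1$, model 0 never predicts too large a state, so it is never eliminated. Safety then forces $u_t\ge-y_t/2$, and $y_{t+1}\ge\frac32y_t$.

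We now attach a network through which the controller may try to eliminate model 0. Fix a Collatz map $g$ and a positive integer $N$. Take the data of Lemma 1 and put $\varepsilon=1/(2\kappa)$. With state $(\xi,y,\omega,\psi^+,\psi^-)$ and input $(u^\xi,u^f,u^y)$, let

$$\begin{aligned}
\xi_{t+1}&=\varepsilon(\hat A\xi_t+\hat Bu^\xi_t)+\nu(y_t+u^f_t)+w^\xi_t,\\
y_{t+1}&=\tfrac{1+3\theta}2y_t+u^y_t+w^y_t,\\
\omega_{t+1}&=(\mathbf 1+\theta c_0(N))^\top\xi_t+w^\omega_t,\\
\psi^\pm_{t+1}&=(\hat E\xi_t\pm u^\xi_t,\ \ y_t\pm u^f_t)+w^\pm_t,
\end{aligned} \tag{5.2}$$

and set $E_\theta x=(\hat E\xi,\ y,\ \frac{1+3\theta}2y)$. Thus $n=30q+8$ and $m=11q+2$. The input matrix depends on neither $\theta$ nor $N$, and only the row for $\omega$ depends on $N$.

Assumption 1 holds, because $A_\theta\ge|B|E_\theta$ and the feedback $u=(0,-y,-\frac{1+3\theta}2y)$ stabilizes model $\theta$. Since $|c_0|\le\mathbf 1$, the gain of this model-based feedback is bounded independently of $N$.

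**Theorem 3.** *Consider (5.2) with a compact set $\{0,1\}\subseteq\Theta\subseteq[0,1]$ and any input sets satisfying $\mathcal U_{\rm box}\subseteq\mathcal U\subseteq\mathcal U_{\max}$.*

- *(i) If $T_N=\infty$, then $\gamma_\star=\infty$. Moreover, when $\theta=1$, $w=0$, $\xi_0=0$ and $y_0>0$, the state diverges under every admissible policy.*
- *(ii) There is a constant $C$, depending only on $g$, such that whenever $T_N<\infty$,*
$$(3/2)^{T_N+1}\le\gamma_\star\le C^{\,T_N+1}.$$
- *(iii) If $g$ is universal and $\Theta=\{0,1\}$, then Problem 2 is undecidable on this family. No total computable function of the data bounds $\gamma_\star$ on all instances where it is finite.*

*Proof.* See Appendix A.5. ∎

**Remark 3.** The difficulty in Theorem 3 comes from certifying safety.

- *(i)* If positivity is ignored, the single linear feedback $u=(0,-y,-\frac54y)$ stabilizes every model.
- *(ii)* If $w=0$ and $y_0>0$, the true model is the only one with zero residual after one step. The controller nevertheless cannot exclude that a disturbance produced the observation.
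- *(iii)* For $\Theta=[0,1]$, the consistency set is an interval. A finite-dimensional information state, as sought in [10, Section 6], therefore does not restore decidability.

Table 1 summarizes the results.

| Setting | Problem 1 | Problem 2 |
|---|---|---|
| One model, $\mathcal U_{\rm box}$ | Linear program | Always yes under Assumption 1 |
| Finite model set, $\mathcal U_{\rm fix}$ | Undecidable for two models | One linear program per model |
| Finite model set, $\mathcal U_{\rm box}$ or $\mathcal U_{\max}$ | Undecidable for two models | Undecidable for two models |

*Table 1: Decidability of the two feasibility problems.*

## 6 Illustrative example

Take $g(N)=N/2$ for even $N$ and $g(N)=(3N+1)/2$ for odd $N$. Then $q=2$, and (5.2) with $\Theta=\{0,1\}$ is a family of model pairs with 68 states and 24 inputs. By Theorem 3, all of these pairs admit a safe adaptive controller with finite gain if and only if the $3N+1$ conjecture holds.

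Small instances already require large gains. For $N=7$, the orbit is

$$7,\ 11,\ 17,\ 26,\ 13,\ 20,\ 10,\ 5,\ 8,\ 4,\ 2,\ 1.$$

Hence $T_7=134$, and the optimal gain is finite but at least $(3/2)^{135}>10^{23}$.

## 7 Conclusion

We have shown that minimax adaptive control of positive systems admits no general exact feasibility test, already for two models. For a prescribed penalty, this is so even with a common input bound. For the existence of a finite gain, undecidability appears when the safe input set is allowed to follow the consistency set.

The constructions rely on exact cancellations, and a universal map leads to large dimensions. We make no claim about generic data or approximate decisions. Two questions remain:

- *(i)* Is Problem 2 decidable for single-input systems?
- *(ii)* In which state dimensions are Problems 1 and 2 decidable?

## A Proofs

### A.1 Proof of Lemma 1

**Encoding.** Consider pairs $(N,\tau)$ with $N\ge1$ and $0\le\tau\le N$. The successor of $(N,\tau)$ is $(N,\tau+1)$ if $\tau<N$, and $(g(N),0)$ if $\tau=N$. Starting from $(N,0)$, the pair $(1,0)$ is first reached after exactly $T_N$ steps.

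Let $\Omega=2^q$ and $\kappa=\lambda^q$, where the integer $\lambda\ge2$ is chosen below. For indices $i$ modulo $q$, associate with $(N,\tau)$ the numbers

$$e=1,\qquad\sigma_i=\mathbb I\{\tau\equiv i\},\qquad f_i=\mathbb I\{\tau=N\}\sigma_i,\qquad\eta_i=2^{-a_i\tau},\qquad\zeta_i=\lambda^{-a_i\tau},$$

$$\chi=\mathbb I\{\tau<N\}\,\Omega^{\tau-N},\qquad o=\mathbb I\{\tau<N\}\,\kappa^{\tau-N}.$$

Let $z\in[0,1]^{4q+2}$ collect all of them except the offset $o$, and note that $0\le o\le1/\kappa$. Put $f=\sum_if_i$ and $\ell_i=2\Omega\chi+\sigma_{i-1}-2e$. With a prime denoting the successor, $e'=e$ and

$$\begin{aligned}
f_i'&=\max\{0,\ell_i\}, & \sigma_i'&=(1-f)\sigma_{i-1}+\mathbb I\{i=0\}f,\\
\eta_i'&=2^{-a_i}(1-f)\eta_i+f, & \zeta_i'&=\lambda^{-a_i}(1-f)\zeta_i+f,\\
\chi'&=\Omega\chi-f'+\textstyle\sum_i2^{-b_i}f_i\eta_i,\quad & o'&=\kappa o-f'+\textstyle\sum_i\lambda^{-b_i}f_i\zeta_i.
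\end{aligned} \tag{A.1}$$

These identities are checked in three cases.

- If $\tau\le N-2$, then $f=0$ and $\ell_i\le0$. The numbers $\chi$ and $o$ are multiplied by $\Omega$ and $\kappa$.
- If $\tau=N-1$, then $f=0$ and $\Omega\chi=\kappa o=1$. Hence $f_i'=\sigma_{i-1}$ and $\chi'=o'=0$.
- If $\tau=N\equiv i$, then $f_i=1$, $\chi=o=0$ and $f'=0$. Hence $\chi'=2^{-a_iN-b_i}=\Omega^{-g(N)}$, and likewise $o'=\kappa^{-g(N)}$.

**Bellman form.** Define

$$c=\tfrac12\begin{bmatrix}\Omega o\mathbf 1+z\\ \Omega o\mathbf 1-z\end{bmatrix}\in\mathbb R^D,\qquad\Pi=[\,I\ \ {-I}\,].$$

Then $z=\Pi c$ and $\Omega o/2=\mathbf 1^\top c/D$. By (A.1), each entry of $c'-\frac12\kappa\Omega o\mathbf 1$ is a linear combination of the entries of $z$, the $q$ numbers $f_i'$, and the $5q$ products

$$f\sigma_i,\quad f\eta_i,\quad f\zeta_i,\quad f_i\eta_i,\quad f_i\zeta_i.$$

The coefficient of $f_i'$ is $-\Omega$ in $\Omega o'$, and it is $0$, $1$ or $-\Omega$ in each entry of $z'$. It is therefore nonpositive in every entry of $c'$. We substitute $f_i'=\frac12(\ell_i+|\ell_i|)$.

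Each product has the form $XY$, where $X\in\{0,1\}$ and $Y\in[0,1]$ are linear in $z$. According to the sign of its coefficient, we substitute

$$XY=\tfrac12(X+Y-|X-Y|)\qquad\text{or}\qquad -XY=\tfrac12(e-X-Y-|e-X-Y|).$$

Every absolute value now has a nonpositive coefficient, and there are $11q$ possible arguments. Thus, for every pair $(N,\tau)$,

$$c'=\tfrac12\kappa\Omega o\mathbf 1+G_1^\top z-\hat E^\top|G_2^\top z|,\qquad\hat E\ge0.$$

The rational matrices $G_1,G_2,\hat E$ are bounded independently of $\lambda$, because $\lambda$ enters them only through $\lambda^{-a_i},\lambda^{-b_i}\in(0,1]$. Set

$$\hat A=\frac\kappa D\mathbf 1\mathbf 1^\top+\Pi^\top G_1,\qquad\hat B=\Pi^\top G_2.$$

Then $c'=F(c)$, and $\Pi\mathbf 1=0$ gives the two equalities in (3.1).

Choose $\lambda$ so large that $\hat A\ge|\hat B|\hat E$ and $\kappa>\Omega(2\Omega+5)$. Divide $\hat B$ by a large integer and multiply $\hat E$ by the same integer. This gives the last condition in (3.1) without changing $F$ or $|\hat B|\hat E$. Let $c_0(N)$ encode $(N,0)$. Item 1 follows from $\Omega o\le1$ and $0\le z\le\mathbf 1$.

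**Readout.** Let $\nu$ put weights proportional to $2\Omega$, $2$ and $3$ on the entries $\frac12(\Omega o-\chi)$, $\frac12(\Omega o-\eta_0)$ and $\frac12(\Omega o+e)$. Then

$$\nu^\top c=\frac{\Omega o}2+\frac{3-2\Omega\chi-2\eta_0}{2(2\Omega+5)}.$$

The number $\Omega\chi$ equals 1 if $\tau=N-1$ and is at most $1/2$ otherwise. The number $\eta_0$ equals 1 if $\tau=0$ and is at most $1/2$ otherwise. Hence $\nu^\top c\ge0$ unless $(N,\tau)=(1,0)$. At that pair,

$$\nu^\top c=\frac\Omega{2\kappa}-\frac1{2(2\Omega+5)}=:-\delta\in(-1,0).$$

This proves items 2 and 3. ∎

### A.2 Proof of Theorem 1

Put $d_t=Ex_t+\theta u_t$, where $\theta$ is the true model. Substitution in (4.1) gives

$$\mathbf 1^\top x_t+p^\top x_{t+1}=p^\top x_t+d_t+p^\top w_t.$$

For $x_0=0$ and disturbances of either sign, it follows that

$$\sum_{t=0}^T(\mathbf 1^\top x_t-p^\top w_t)=\sum_{t=0}^Td_t-p^\top x_{T+1}. \tag{A.2}$$

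Each of (iii) and (iv) implies (i). We show that (ii) implies both, and that (i) implies (ii).

**A consequence of (ii).** Let $x_0=0$, fix $t_\star\ge0$, and put $\rho_t=\pi_{t_\star-t}$ for $0\le t\le t_\star$. Since $\rho_{t_\star}=0$, $|\rho_t|\le\mathbf 1$ and $\alpha_t\ge0$,

$$\begin{aligned}
-\sum_{t<t_\star}\|\phi_t\|\le\sum_{t\le t_\star}\rho_t^\top\phi_t
&=\sum_{t<t_\star}\Bigl[\alpha_t^\top(P\rho_t+Q\rho_{t+1})+(w^\beta_t)^\top Q\rho_{t+1}\Bigr]\\
&\le\sum_{t<t_\star}\bigl[h^\top\alpha_t+\Lambda\|w^\beta_t\|\bigr].
\end{aligned}$$

Also $\sum_{t\le t_\star}Ex_t\le\Lambda\sum_{t<t_\star}(\mathbf 1^\top\alpha_t+\|w^\beta_t\|)$. Add the two inequalities, and use $\alpha_{t+1}=w^\alpha_t\ge0$ and $\Lambda\mathbf 1+h\ge0$. This yields

$$\sum_{t\le t_\star}Ex_t\le\sum_{t<t_\star}\Bigl[(\Lambda\mathbf 1+h)^\top w^\alpha_t+2\Lambda\|w^\beta_t\|+\|\phi_t\|\Bigr] \tag{A.3}$$

for both disturbance classes.

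**(ii) implies (iii).** Let $x_0=0$, fix a horizon $T$, and let $t_\star\le T$ be the last time at which both models are consistent. For $t<t_\star$, consistency of model $-\theta$ requires $w^\pm_t\ge\mp\theta\phi_t$. Since $w^\pm_t\ge0$, we get $w^+_t+w^-_t\ge|\phi_t|$.

Under $\bar\mu$, we have $d_t=Ex_t$ for $t\le t_\star$ and $d_t=0$ for $t_\star<t\le T$. Hence (A.3) gives $\sum_{t\le T}d_t\le\sum_{t\le T}\bar\gamma^\top w_t$, and (A.2) gives $J_{\bar\mu}(0)\le0$.

A run from an arbitrary $x_0$ can be preceded by a step from zero with input zero and disturbance $x_0$. This step eliminates neither model and has penalty $\gamma(h)^\top x_0$. Statement (iii) follows.

**(ii) implies (iv).** By the same preliminary step, it suffices to treat $x_0=0$. For each model $\vartheta\in\{-1,1\}$, let $w_t(\vartheta)=x_{t+1}-A_\vartheta x_t-B_\vartheta u_t$ and

$$\mathcal B_t(\vartheta)=\sum_{\tau<t}\bigl(\bar\gamma^\top|w_\tau(\vartheta)|-Ex_\tau-\vartheta u_\tau\bigr).$$

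The controller can compute both numbers at time $t$. The two residuals agree in the blocks $\alpha$ and $\beta$, and differ by $\mp\phi_t$ in the blocks $\omega^\pm$. The triangle inequality and (A.3) therefore give

$$\mathcal B_t(1)+\mathcal B_t(-1)\ge2Ex_t.$$

If both terms on the left are nonnegative, we can choose $u_t$ with $0\le Ex_t+\vartheta u_t\le\mathcal B_t(\vartheta)$ for both $\vartheta$. This input lies in $\mathcal U_{\rm fix}$ and keeps both $\mathcal B_{t+1}(\vartheta)$ nonnegative. Since $\mathcal B_0=0$, the choice is possible at all times. By (A.2) and $p\ge0$, the cost up to time $T$ is at most $-\mathcal B_{T+1}(\theta)\le0$.

**(i) implies (ii).** Suppose that (ii) fails. By compactness, the constraints (4.2) for $1\le k\le k_0$ are already infeasible in the cube for some $k_0$. Strict separation gives vectors $\bar\alpha_1,\ldots,\bar\alpha_{k_0}\ge0$ such that, with $\bar\alpha_{k_0+1}=0$,

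$$\begin{aligned}
0<\varrho&:=\min_{|\pi_k|\le\mathbf 1,\ \pi_0=0}\ \sum_{k=1}^{k_0}\bar\alpha_k^\top(P\pi_k+Q\pi_{k-1}-h)\\
&=-\sum_{k=1}^{k_0}\Bigl(h^\top\bar\alpha_k+\|P^\top\bar\alpha_k+Q^\top\bar\alpha_{k+1}\|\Bigr).
\end{aligned}$$

Fix an admissible policy and let $x_0=0$. For either true model, the adversary chooses $w^\alpha_{t-1}=\bar\alpha_{k_0+1-t}$ for $1\le t\le k_0$, and

$$w^\pm_t=\tfrac12(|\phi_t|\mp\theta\phi_t),\qquad w^y_t=|u_t|-\theta u_t\qquad(0\le t\le k_0).$$

All other disturbances are zero. These choices are nonnegative, and by induction the states and inputs up to time $k_0+1$ do not depend on $\theta$. Thus the average of $d_t$ over the two models is $Ex_t$ for $t\le k_0+1$.

The blocks $\alpha$ and $\beta$ vanish at time $k_0+2$, so $p^\top x_{k_0+3}=d_{k_0+2}$. By (A.2), the average of the two costs at the horizon $T=k_0+2$ is

$$\Lambda\sum_k\mathbf 1^\top\bar\alpha_k-\sum_k(\Lambda\mathbf 1+h)^\top\bar\alpha_k-\sum_{t=1}^{k_0}\|\phi_t\|=\varrho.$$

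Scaling the vectors $\bar\alpha_k$ makes $\varrho$ arbitrarily large. Hence $J_\star(0)=\infty$. ∎

### A.3 Proof of Theorem 2

Apply Lemma 1 to a universal map. For $\pi_k=(e_k,\tilde c_k,v_k)$ with entries in $[-1,1]$ and $\pi_0=0$, impose for every $k\ge1$

$$e_k\ge1,\qquad\pm\hat B^\top\tilde c_k\le v_k,\qquad\nu^\top\tilde c_k\ge0,$$

$$\tilde c_k\le c_0(N)+2e_{k-1}\mathbf 1,\qquad\tilde c_k\le\hat A^\top\tilde c_{k-1}-\hat E^\top v_{k-1}+(1-e_{k-1})\mathbf 1.$$

These constraints have the form (4.2). The matrices $P$ and $Q$ do not depend on $N$, and the right side $h_N$ satisfies $|h_N|\le\mathbf 1$. We can therefore fix $\Lambda$, and with it the pair (4.1), independently of $N$.

If $T_N=\infty$, then $\pi_k=(1,c_{k-1},|\hat B^\top c_{k-1}|)$ is a solution by Lemma 1.

Conversely, any solution has $e_k=1$ for $k\ge1$. It therefore satisfies $\tilde c_1\le c_0$ and $\tilde c_k\le F(\tilde c_{k-1})$ for $k\ge2$. The map $F$ is monotone because $\hat A\ge|\hat B|\hat E$, so $\tilde c_k\le c_{k-1}$ for all $k\ge1$. Since $\nu\ge0$, every $\nu^\top c_k$ is nonnegative, and hence $T_N=\infty$.

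By Theorem 1, $\gamma(h_N)\in\Gamma$ if and only if $T_N=\infty$, which is undecidable. ∎

### A.4 Proof of Proposition 1

Suppose that $\gamma_\star<\infty$. Run a policy of finite cost on model $\theta$ from $x_0=\mathbf 1$ with $w=0$. The sums $\bar x=\sum_tx_t$ and $\bar u=\sum_tu_t$ converge and satisfy (5.1).

Conversely, given a solution of (5.1), write $\bar u=K_\theta\bar x$ with $|K_\theta|\le E(\Theta)$. The matrix $A_\theta+B_\theta K_\theta$ is nonnegative and maps $\bar x\ge\mathbf 1$ strictly below itself, so it is stable. Choose $L$ with $\|(A_\theta+B_\theta K_\theta)^L\|\le1/2$ for all $\theta$.

At time $jL$, select a model $\theta_j$ that minimizes

$$R_{jL}(\vartheta)=\sum_{t<jL}\|x_{t+1}-A_\vartheta x_t-B_\vartheta u_t\|,$$

and apply $K_{\theta_j}$ for $L$ steps. Fix a horizon, set all later disturbances to zero, and put $W=\sum_t\|w_t\|$. Comparison with the true model gives $R_{jL}(\theta_j)\le W$.

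Among the blocks that cover the horizon, call a block exceptional if it is the last one in which its model is selected. There are at most $M=|\Theta|$ such blocks. Over all other blocks, the increments $r_j=R_{(j+1)L}(\theta_j)-R_{jL}(\theta_j)$ sum to at most $MW$.

Put $X_j=\|x_{jL}\|$, and let $W_j$ be the sum of $\|w_t\|$ over block $j$. For a constant $C_1$ depending only on the models and gains,

$$X_{j+1}\le\tfrac12X_j+C_1r_j,\qquad\|x_t\|\le C_1(X_j+W_j)\quad(jL\le t\le(j+1)L).$$

The exceptional blocks divide the sequence $X_j$ into at most $M+1$ stretches. By the first inequality, the sum over a stretch is at most twice its first term plus $2C_1MW$. The second inequality bounds the first term of the next stretch and the states within each block. Hence $\sum_{t\le T}\|x_t\|\le C_2(\|x_0\|+W)$, with $C_2$ independent of the horizon. ∎

### A.5 Proof of Theorem 3

**Lower bound.** Let $\theta=1$ and $\xi_0=0$, and suppose that only $w^y$ may be nonzero. Under every admissible policy, positivity of the rows $\psi^\pm$ forces $|u^\xi_t|\le\hat E\xi_t$ and $|u^f_t|\le y_t$. For $k<T_N$, Lemma 1 then gives

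$$c_k^\top\xi_{t+1}\ge\varepsilon c_{k+1}^\top\xi_t+(y_t+u^f_t)\,\nu^\top c_k\ge\varepsilon c_{k+1}^\top\xi_t.$$

Consequently $c_0^\top\xi_t\ge\varepsilon^tc_t^\top\xi_0=0$ for all $t\le T_N$.

The residual of model 0 is $\frac32y_t+w^y_t$ in the row $y$, is $c_0^\top\xi_t$ in the row $\omega$, and is zero elsewhere. Thus $0\in\mathcal C_t$ for all $t\le T_N+1$. At these times safety requires $u^y_t\ge-y_t/2$, so

$$y_{t+1}\ge\tfrac32y_t+w^y_t\qquad(t\le T_N+1). \tag{A.4}$$

Take $x_0=0$, $w^y_0=\varrho$ and no other disturbance. For each integer $k\le T_N+1$, the cost up to time $k+1$ is at least $((3/2)^k-\gamma^y)\varrho$. Letting $\varrho\to\infty$ shows that every $\gamma\in\Gamma$ has $\gamma^y\ge(3/2)^k$. Together with (A.4), this proves (i) and the lower bound in (ii).

**A controller for $T_N<\infty$.** Write $T=T_N$. Let $L$ be the least integer with

$$L\ge T+3,\qquad(3/4)^L\le\delta\varepsilon^T/32.$$

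Then $L=O(T+1)$, with a constant depending only on $g$. Put $H=2(3/2)^L/(\delta\varepsilon^T)$, so that $H\ge1$ and $2^{-L}H\le1/16$.

The controller has period $L$. Index time within a period by $j=0,\ldots,L-1$, and let $\underline\theta_j$ be the smallest currently consistent parameter. Apply

$$u^y_j=-\tfrac{1+3\underline\theta_j}2\,y_j,\qquad u^f_j=-\mathbb I\{j\ge1\}\,y_j,$$

$$u^\xi_j=-\operatorname{diag}\bigl(\operatorname{sgn}(\hat B^\top c_{T-j})\bigr)\hat E\xi_j\quad\text{for }1\le j\le T,\qquad u^\xi_j=0\quad\text{otherwise}.$$

These inputs lie in $\mathcal U_{\rm box}$.

Let the true $\theta\in\Theta$ and the disturbances be arbitrary, and let $W$ be the sum of $\|w_j\|$ over the period. Put $\Delta_j=\theta-\underline\theta_j\in[0,1]$. By (3.1),

$$y_{j+1}=\tfrac32\Delta_jy_j+w^y_j,\qquad\|\xi_{j+1}\|=\tfrac12\|\xi_j\|+\mathbb I\{j=0\}y_0+\|w^\xi_j\|. \tag{A.5}$$

**Information gained in one period.** Lemma 1 and the choice of inputs give

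$$c_T^\top\xi_1\le\tfrac12\|\xi_0\|-\delta y_0+\|w^\xi_0\|,$$

$$c_{T-j}^\top\xi_{j+1}\le\varepsilon c_{T-j+1}^\top\xi_j+\|w^\xi_j\|\qquad(1\le j\le T).$$

Therefore

$$c_0^\top\xi_{T+1}\le-\delta\varepsilon^Ty_0+\|\xi_0\|+\sum_{j\le T}\|w^\xi_j\|.$$

The parameter $\underline\theta_{T+2}$ is consistent with the transition at time $T+1$. In the row $\omega$, this says that $\Delta_{T+2}\,c_0^\top\xi_{T+1}+w^\omega_{T+1}\ge0$. Combining the last two inequalities gives

$$\delta\varepsilon^T\Delta_{T+2}\,y_0\le\|\xi_0\|+W. \tag{A.6}$$

**Upper bound.** Since $T+2<L$, relations (A.5) and (A.6) imply

$$y_L\le(3/2)^L(\Delta_{T+2}\,y_0+W)\le H(\|\xi_0\|+W),$$

$$\|\xi_L\|\le2^{-L}\|\xi_0\|+2^{1-L}y_0+W.$$

For $V=y+4H\|\xi\|$, we obtain

$$V_L\le2H\|\xi_0\|+\tfrac12y_0+5HW=\tfrac12V_0+5HW.$$

The values of $V$ at the starts of all periods thus sum to at most $8H\|x_0\|+10H\sum_t\|w_t\|$.

By (A.5), the quantity $Y=y+\|\xi\|$ satisfies $Y_{j+1}\le\frac52Y_j+\|w_j\|$. Hence $Y_j\le(5/2)^L(V_0+W)$ within each period. The remaining blocks of $x_{t+1}$ have total norm at most $C_3Y_t+\|w_t\|$, where $C_3$ depends only on $g$. Since $L=O(T+1)$ and $H\le2^L$, summation gives

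$$\sum_t\|x_t\|\le C^{\,T+1}\Bigl(\|x_0\|+\sum_t\|w_t\|\Bigr)$$

for a constant $C$ depending only on $g$. Setting the disturbances to zero after any given horizon shows that $C^{T+1}\mathbf 1\in\Gamma$. This proves (ii).

**Undecidability.** By (i) and (ii), $\gamma_\star<\infty$ if and only if $T_N<\infty$, which is undecidable for a universal map. A total computable bound on the finite values of $\gamma_\star$ would, by (ii), give a computable bound on the finite values of $T_N$. Iterating $g$ up to that bound would then decide whether $T_N<\infty$. This proves (iii). ∎
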